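\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{innerexample}{Example}
\newenvironment{example}[1]
  {\renewcommand\theinnerexample{#1}\innerexample}
  {\endinnerexample}
\newtheorem{remark}{Remark}[section]

\newcommand{\lp}{\underline{P}}
\newcommand{\up}{\overline{P}}
\newcommand{\lps}{\underline{P}_{\bullet}}
\newcommand{\ups}{\overline{P}_{\bullet}}
\newcommand{\lpd}{\underline{P}_{\mathfrak{D}}}
\newcommand{\upd}{\overline{P}_{\mathfrak{D}}}
\newcommand{\lpg}{\underline{P}_{\mathfrak{G}}}
\newcommand{\upg}{\overline{P}_{\mathfrak{G}}}

\title{Total Probability Meets Rival Rules:\\ A Short Proof That Dilation Forces Contraction}
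\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gong and Meng showed that Dempster's rule and the Geometric rule work against each other on Choquet capacities of order 2: when a binary partition dilates an event under either rule, it contracts that event under the other. Their proof uses four chains of inequalities between ratios. We replace all four by one observation. A weighted average of the Geometric lower probability given an event and Dempster's lower probability given its complement is at least the prior lower probability, so if one falls below the prior value, the other rises above it. This settles both directions and both ends of the probability interval, in the strict and non-strict cases, using only the definitions. Small examples show that the converse fails, and that neither the binary partition nor the order 2 assumption can be dropped.
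\end{abstract}

\section{When one end goes down...}\label{sec:intro}

A precise probability cannot be lowered both by an event and by its complement. The reason is the law of total probability,
\begin{equation}\label{eq:total}
P(B)\,P(A\mid B)+P(B^c)\,P(A\mid B^c)=P(A).
\end{equation}
The two posterior values sit on a seesaw whose pivot is the prior value. For an imprecise probability, which gives $A$ an interval $[\lp(A),\up(A)]$, the seesaw appears to be broken. The interval may widen whichever of $B$ and $B^c$ is learned, which is called \emph{dilation} \citep{good1974,sw1993}. Under some updating rules it may also narrow in both cases, which is called \emph{contraction}. An example suggests, however, that some balance survives.

\subsection{Coincidence or seesaw?}

\begin{example}{1}[\textit{The poll of \citealp{gm2017}, Section 5.5}; see Section~\ref{subsec:poll} below]
Voters are asked two binary questions, one on their candidate and one on their party, and may skip either. Each of the eight response patterns with at least one answer has frequency $t\in(0,1/8]$, and the remaining forms are blank. We update the support for a candidate given the voter's party. The results are the same for both parties:
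\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
$t$ & prior & Geometric rule & Dempster's rule\\
\hline
$0.10$ & $[0.30,\,0.70]$ & $[1/3,\,2/3]$ (narrower) & $[2/7,\,5/7]$ (wider)\\
$0.12$ & $[0.36,\,0.64]$ & $[1/3,\,2/3]$ (wider) & $[3/8,\,5/8]$ (narrower)\\
\hline
\end{tabular}
\end{center}
The two rules trade places, and they do so at the same value, $t=1/9$.
\end{example}

\subsection{What is proved here, and what is borrowed?}

The comparison of updating rules in \citet{gm2017} culminates in their Theorem~5.9, by which dilation under either of these rules forces contraction under the other. (We follow the numbering of that preprint; the journal version is \citealp{gm2021}.) Our purpose is to give a simpler proof. We show that (\ref{eq:total}) survives as an inequality, provided that a \emph{different} rule is seated at each end of the seesaw.

The closest earlier work is the original proof, which is the only one we know of. It already applies 2-monotonicity to the event of interest and a cell of the partition, and it already plays one rule on a cell against the other rule on the complementary cell. Those ingredients are due to Gong and Meng. Our contribution is to recognize that their four calculations express a single statement about a weighted average, which can be verified by one addition. Before normalization, the two terms being added are familiar in combinatorial optimization as the two basic minors of a supermodular function; see \citet{fujishige2005}. Among related studies, \citet{gs1993} identified Dempster's rule with maximum likelihood updating for capacities of order 2, \citet{as2021} described both rules as envelopes of sets of conditional probabilities, and \citet{cs2023} investigated contraction under the name \emph{constriction}. Our proof uses no result from any of these works.

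Sections~\ref{sec:rules} and~\ref{sec:phenomena} give the definitions. Section~\ref{sec:result} proves the theorem, returns to the poll, and tests the hypotheses. Section~\ref{sec:discussion} closes with a word on interpretation.

\section{Capacities and two ways to update them}\label{sec:rules}

\subsection{Lower and upper probabilities}

\begin{definition}[\textit{2-monotone lower probability}]
Let $\Pi$ be a nonempty set of probability measures on a measurable space $(\Omega,\mathscr{F})$. Its lower and upper probabilities are $\lp(E)=\inf_{P\in\Pi}P(E)$ and $\up(E)=\sup_{P\in\Pi}P(E)=1-\lp(E^c)$. We call $\lp$ \emph{2-monotone} if
\begin{equation}\label{eq:two}
\lp(E\cap Z)+\lp(E\cup Z)-\lp(Z)\ge\lp(E)\qquad\text{for all }E,Z\in\mathscr{F}.
\end{equation}
\end{definition}

Every Choquet capacity of order 2 in the sense of Gong and Meng satisfies this definition. Their topological conditions on $\Omega$ and $\Pi$ will not be needed.

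\subsection{The Geometric rule and Dempster's rule}

The first rule below comes from \citet{sz1977}, and the second from \citet{dempster1967}; see also \citet{shafer1976}.

\begin{definition}[\textit{The two rules}]
The \emph{Geometric rule} and \emph{Dempster's rule} are given by
\[
\lpg(E\mid Z)=\frac{\lp(E\cap Z)}{\lp(Z)}
\qquad\text{and}\qquad
\upd(E\mid Z)=\frac{\up(E\cap Z)}{\up(Z)},
\]
each being defined when its denominator is positive. For $\bullet\in\{\mathfrak{G},\mathfrak{D}\}$, the other end of the interval is fixed by conjugacy: $\ups(E\mid Z)=1-\lps(E^c\mid Z)$.
\end{definition}

In particular, Dempster's lower probability given $Z^c$ is
\begin{equation}\label{eq:dlower}
\lpd(E\mid Z^c)=\frac{\up(Z^c)-\up(E^c\cap Z^c)}{\up(Z^c)}
=\frac{\lp(E\cup Z)-\lp(Z)}{\up(Z^c)}.
\end{equation}
Both rules satisfy $\lps(E\mid Z)\le\ups(E\mid Z)$. Indeed, this amounts to $\lp(E\cap Z)+\lp(E^c\cap Z)\le\lp(Z)$ and $\up(E\cap Z)+\up(E^c\cap Z)\ge\up(Z)$, which hold for any infimum and supremum of measures.

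\section{Intervals that surely widen or surely narrow}\label{sec:phenomena}

We use Definitions 3.1 and 3.2 of \citet{gm2017}, stated here for a finite measurable partition $\mathcal{B}$ on whose cells the $\bullet$-rule is defined.

\begin{definition}[\textit{Dilation and contraction}]
Under the $\bullet$-rule, $\mathcal{B}$ \emph{dilates} an event $A$ if
\[
\max_{Z\in\mathcal{B}}\lps(A\mid Z)\le\lp(A)\le\up(A)\le\min_{Z\in\mathcal{B}}\ups(A\mid Z),
\]
and \emph{contracts} $A$ if
\[
\lp(A)\le\min_{Z\in\mathcal{B}}\lps(A\mid Z)\le\max_{Z\in\mathcal{B}}\ups(A\mid Z)\le\up(A),
\]
where in each case at least one outer inequality must be strict. The dilation or contraction is \emph{strict} if both are.
\end{definition}

The middle inequalities always hold, and an upper probability of $A$ is one minus a lower probability of $A^c$. The definitions therefore read
\begin{align}
\text{dilation:}\qquad&\max_{Z\in\mathcal{B}}\lps(E\mid Z)\le\lp(E)\quad\text{for }E=A,A^c,\label{eq:dil}\\
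\text{contraction:}\qquad&\min_{Z\in\mathcal{B}}\lps(E\mid Z)\ge\lp(E)\quad\text{for }E=A,A^c,\label{eq:con}
\end{align}
with strict inequality for at least one $E$, and for both in the strict case.

\section{Why the two rules counteract: one weighted average}\label{sec:result}

\subsection{Dilation under one rule forces contraction under the other}

\begin{theorem}[\citealp{gm2017}, Theorem 5.9]\label{thm:main}
Let $\lp$ be 2-monotone, let $A$ and $B$ be events, and put $\mathcal{B}=\{B,B^c\}$. Suppose that $\mathcal{B}$ dilates $A$ under one of the rules $\mathfrak{G}$ and $\mathfrak{D}$. Then the other rule is defined on both cells, and under it $\mathcal{B}$ contracts $A$. Strict dilation yields strict contraction.
\end{theorem}

\begin{proof}
Let $Z\in\mathcal{B}$. First, $\lp(Z)>0$. Otherwise the Geometric rule would be undefined on $Z$, while (\ref{eq:dlower}) would give $\lpd(E\mid Z^c)=\lp(E\cup Z)\ge\lp(E)$ for every $E$, so neither rule could dilate $A$. As $\up\ge\lp$, both rules are defined on both cells.

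Now, by (\ref{eq:dlower}) and (\ref{eq:two}), every event $E$ satisfies
\begin{equation}\label{eq:seesaw}
\lp(Z)\,\lpg(E\mid Z)+\up(Z^c)\,\lpd(E\mid Z^c)
=\lp(E\cap Z)+\lp(E\cup Z)-\lp(Z)\ \ge\ \lp(E).
\end{equation}
The weights $\lp(Z)$ and $\up(Z^c)$ are positive and sum to one. Hence if either conditional value is at most $\lp(E)$, the other is at least $\lp(E)$, and if either is strictly smaller, the other is strictly larger. Taking $Z=B$ and $Z=B^c$, we see that for each $E$, (\ref{eq:dil}) under either rule implies (\ref{eq:con}) under the other, with strictness preserved.
\end{proof}

\begin{remark}[\textit{Comparison with the original proof}]
The original argument has a separate chain of ratios for each direction of the theorem and each end of the interval. Here the directions merge because (\ref{eq:seesaw}) can be read from either term, and the ends merge because $E$ may be $A$ or $A^c$. Also, we never divide by $\lp(A)$ or $\up(A)$, so the boundary case $\lp(A)=0$, which non-strict dilation allows, needs no separate treatment.
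\end{remark}

The same inequality says how much contraction a given dilation forces. Write $w=\up(A)-\lp(A)$ and $w_\bullet(Z)=\ups(A\mid Z)-\lps(A\mid Z)$ for the prior and posterior widths.

\begin{corollary}[\textit{A budget for imprecision}]\label{cor:width}
If $\lp$ is 2-monotone and $0<\lp(Z)<1$, then
\[
\lp(Z)\,w_{\mathfrak{G}}(Z)+\up(Z^c)\,w_{\mathfrak{D}}(Z^c)\le w.
\]
\end{corollary}

\begin{proof}
Both weights are positive, which is all that the derivation of (\ref{eq:seesaw}) requires of $Z$. Add (\ref{eq:seesaw}) for $E=A$ and $E=A^c$, and subtract both sides from one.
\end{proof}

\subsection{The poll is exactly balanced}\label{subsec:poll}

On a finite $\Omega$, nonnegative masses $m(F)$ on the nonempty subsets, summing to one, define the \emph{belief function} $\lp(E)=\sum_{F\subseteq E}m(F)$. It is the lower probability of all distributions obtained by spreading each mass $m(F)$ over $F$. By inclusion and exclusion, the gap in (\ref{eq:two}) is the total mass of the sets contained in $E\cup Z$ but in neither $E$ nor $Z$. So a belief function is 2-monotone, and this mass is also the gap in (\ref{eq:seesaw}). In the examples below, $E$ is either of $A,A^c$, and $Z$ is either of $B,B^c$.

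\begin{example}{1 cont.}[\textit{The poll}]
Here $\Omega$ is a $2\times2$ table with rows $A,A^c$ for the candidates and columns $B,B^c$ for the parties. Each singleton, row and column has mass $t$, and $\Omega$ has mass $1-8t$. Thus $\lp(E)=\lp(Z)=3t$, $\lp(E\cap Z)=t$ and $\lp(E\cup Z)=5t$, and (\ref{eq:seesaw}) is an equality:
\[
3t\cdot\frac13+(1-3t)\cdot\frac{2t}{1-3t}=3t.
\]
One posterior value therefore equals the prior value exactly when the other does. This explains the common switching point $t=1/9$. In Gong and Meng's parametrization $t=0.1-\epsilon$, it is $\epsilon=-1/90\approx-0.011$.
\end{example}

\subsection{Three things the theorem cannot promise}

\begin{example}{2}[\textit{Both rules can contract}]
On the same table, put mass $1/6$ on each of the four singletons and the two diagonals. Then $\lp(E)=\lp(Z)=1/3$, $\lp(E\cap Z)=1/6$ and $\lp(E\cup Z)=2/3$. Both rules shrink the prior interval $[1/3,2/3]$ to the point $1/2$. Thus the converse of Theorem~\ref{thm:main} is false.
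\end{example}

\begin{example}{3}[\textit{With three cells, both rules can dilate}]
Let $\Omega$ be a $2\times3$ table with rows $A,A^c$ and columns $B_1,B_2,B_3$. Put mass $1/20$ on each of the nine sets $B_i$, $A\setminus B_i$ and $A^c\setminus B_i$, and mass $11/20$ on $\Omega$. Counting the sets contained in each event gives
\[
\lp(E)=\tfrac{3}{20},\quad \lp(B_i)=\tfrac{1}{20},\quad \lp(E\cap B_i)=0,\quad
\lp(B_i^c)=\tfrac{4}{20},\quad \lp(E\cup B_i^c)=\tfrac{6}{20}.
\]
Hence $\lpg(E\mid B_i)=0$ and, by (\ref{eq:dlower}), $\lpd(E\mid B_i)=1/8$. Whichever column is learned, the prior interval $[0.15,0.85]$ widens to $[0,1]$ under the Geometric rule and to $[0.125,0.875]$ under Dempster's rule.
\end{example}

\begin{example}{4}[\textit{Without 2-monotonicity, both rules can dilate}]
Take the classical example of two fair coins with unknown dependence \citep[see][]{sw1993}, in which $\Pi$ consists of all distributions on the $2\times2$ table with $P(A)=P(B)=1/2$. Then $\lp(E\cap Z)=0$ and $\lp(E\cup Z)=1/2$, so (\ref{eq:two}) fails. Both conditional lower probabilities vanish, and both rules dilate the point $1/2$ to $[0,1]$.
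\end{example}

\section{A thought to take away}\label{sec:discussion}

The opposition between the two rules can be traced to their denominators. The Geometric rule given $B$ divides by the smallest probability that $B$ can have. Dempster's rule given $B^c$ divides by the largest probability that $B^c$ can have. These express one and the same assumption about how probability is split between the cells, which is why the two updates fit into a single average. Using one rule on both cells instead gives the weights $\lp(B),\lp(B^c)$ or $\up(B),\up(B^c)$, and neither pair sums to one unless the probability of $B$ is precise. Gong and Meng diagnosed this kind of incompatibility in the three prisoners problem. Inequality (\ref{eq:seesaw}) shows what remains of the law of total probability once the assumptions on the two cells are made to agree.

\end{document}
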